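# Lossless Convexification for Linear Systems with Active Rate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless convexification (LCvx) uses convex programming to solve optimal control problems with a lower bound on the control norm. Its guarantees depend on the control being free to vary from one instant to the next. They do not cover an active limit on the control rate, nor the exact requirement that a piecewise linear control respect the lower bound between grid points.

We show that these coupled constraints become convex when the LCvx slack is read as an extra input. The result is one semidefinite program with one small block per edge. It handles energy-type costs with absolute rate limits and exact edge constraints, and all convex costs, including fuel, with relative rate limits. Whenever the primer vector stays in an open half-space, its solutions are globally optimal for the nonconvex problem, on every grid and however tight the rate limit is. For the double integrator this asks only that the primer not vanish, and no convex relaxation is tighter for any target. We characterize the systems with this last property, show that the restriction on the cost is necessary, and extend the theory to continuous time. For arbitrary controllable systems with a nonvanishing primer, we prove losslessness on fine grids and for fast actuators.

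## I. Introduction

Consider the linear system $\dot x=A_cx+B_cu$, with $x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$, driven by an actuator that cannot be switched off and cannot change its output instantly. Over a fixed horizon this leads to the following problem.

**Problem 1.**
$$\begin{aligned}\min_{u\text{ Lipschitz}}\quad& m(x(t_f))+\int_0^{t_f}l(\|u(t)\|)\,dt\\ \text{s.t.}\quad&\dot x=A_cx+B_cu,\quad x(0)=x_{\rm init},\quad G(x(t_f))=0,\\&\rho_{\min}\le\|u\|\le\rho_{\max},\quad \|\dot u\|\le R(\|u\|).\end{aligned}$$

Here $m$ is finite and convex, $l$ is convex and increasing, $G$ is affine, $R\ge0$ is continuous, and $0<\rho_{\min}\le\rho_{\max}$. The main cases are the *absolute* limit $R\equiv L$ and the *relative* limit $R(\sigma)=\omega\sigma$. At constant throttle, the relative limit says that the thrust direction turns at angular speed at most $\omega$.

Without the rate constraint, the *classical relaxation* introduces a slack $\sigma\in[\rho_{\min},\rho_{\max}]$, requires $\|u\|\le\sigma$, and charges $l(\sigma)$. Under standard hypotheses the maximum principle gives $\|u\|=\sigma$, so nothing is lost [2]–[4]. This argument is pointwise in time. With a rate constraint appended, the relaxation can have a strict gap even for a double integrator (Section VI).

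Discretization couples neighboring times in the same way. Take equally spaced *vertices* $0=t_1<\dots<t_{N+1}=t_f$, and call $[t_i,t_{i+1}]$ an *edge*. Let $\varphi_i$ be the hat function of vertex $i$, let $\tau_i=\int\varphi_i$, and set $u(t)=\sum_i\varphi_i(t)u_i$. The terminal state $x_{N+1}$ is then an affine function of the $u_i$. With vertex costs $l_i$ and a bound $\delta\in[0,\infty]$, we obtain:

**Problem 2.**
$$\begin{aligned}\min_{u_1,\dots,u_{N+1}}\quad& m(x_{N+1})+\sum_i l_i(\|u_i\|)\\ \text{s.t.}\quad&\rho_{\min}\le\|u(t)\|\le\rho_{\max}\quad\forall t\in[0,t_f],\\&\|u_{i+1}-u_i\|\le\delta,\quad G(x_{N+1})=0.\end{aligned}$$

For piecewise constant controls, Luo et al. [5] show that in normal cases, after a small perturbation, the classical relaxation violates the lower bound at no more than $n_x-1$ grid points. Later work treats pointing constraints [6] and continuous-time path constraints for piecewise constant controls [7]. The closest work is that of Kiami [1], who treats piecewise linear controls by raising the lower bound and adding a rate constraint. A search over the raised bound gives a control with at most $2n_x+2$ violated edges. Two questions remain:

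1. The analysis in [1] assumes that the rate constraint is redundant once the raised bound is large enough. Is LCvx possible when the rate constraint is active?
2. The control found in [1] need not be feasible for Problem 2, and raising the bound at every vertex is conservative. Can a convex program find the global optimum of Problem 2?

We answer both with a different relaxation. To our knowledge, these are the first LCvx guarantees under active rate limits.

Several of our tools come from other settings. Graesdal et al. [8] interpret a semidefinite relaxation of planning around spherical obstacles as planning in a higher dimension, and our energy-type relaxation is of this kind. The folding map and the role of a half-space appear in uniqueness theorems for harmonic maps and Ginzburg–Landau minimizers [9], [10]. They are also related to sign conditions for exact quadratic relaxations [11]. The concave function we use for fuel costs is, for $n_u=3$, the fidelity of two qubit states [12], [13].

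Section II constructs the relaxation. Section III proves losslessness on any grid and shows that the result is sharp. Section IV treats continuous time, and Section V treats general systems. Section VI applies the theory to the double integrator and powered descent.

## II. Convexification along the Edges

We fix an exponent $q\in\{1,2\}$ and use $r=\|u\|^q$ as the magnitude variable.

**Assumption 1.** The functions $f(r)=l(r^{1/q})$ and $f_i(r)=l_i(r^{1/q})$ are convex on $(0,\infty)$.

For $q=1$ this allows every convex cost. For $q=2$ it allows *energy-type* costs, such as $l(\sigma)=\sigma^k$ with $k\ge2$.

**Definition 1.** For nonzero vectors $a,b$ of a Euclidean space at angle $\theta\in[0,\pi]$, let
$$\gamma(a,b)=(\|a\|\|b\|)^{q/2}\cos(q\theta/2).$$

Thus $\gamma=a\cdot b$ for $q=2$, and $\gamma=\sqrt{(\|a\|\|b\|+a\cdot b)/2}$ for $q=1$. For fixed norms, $\gamma$ increases with $a\cdot b$.

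**Lemma 1.** *Write $\rho=\rho_{\min}$, $r_i=\|u_i\|^q$ and $g_i=\gamma(u_i,u_{i+1})$. Suppose the norm bounds hold at the vertices.*

*For $q=2$, they hold along edge $\{i,i+1\}$ if and only if*
$$g_i+\sqrt{(r_i-\rho^2)(r_{i+1}-\rho^2)}\ge\rho^2,\tag{1}$$
*and $\|u_{i+1}-u_i\|\le\delta$ if and only if*
$$r_i+r_{i+1}-2g_i\le\delta^2.\tag{2}$$

*For $q=1$, the norm bounds hold along the edge if*
$$2g_i+\sqrt{(r_i-\rho)(r_{i+1}-\rho)}\ge\rho+\tfrac12(r_i+r_{i+1}),\tag{3}$$
*and the converse is true when $r_i=r_{i+1}$.*

*Proof.* The upper bound passes to edges by convexity. A function $a(1-s)^2+2bs(1-s)+cs^2$ with $a,c\ge0$ is nonnegative on $[0,1]$ exactly when $b\ge-\sqrt{ac}$. Applying this to $\|(1-s)u_i+su_{i+1}\|^2-\rho^2$ gives (1). Expanding a square gives (2).

For $q=1$, substitute $u_i\cdot u_{i+1}=2g_i^2-r_ir_{i+1}$ in the same criterion. It becomes
$$2g_i\ge\sqrt{(r_i+\rho)(r_{i+1}+\rho)}-\sqrt{(r_i-\rho)(r_{i+1}-\rho)}.$$
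Replacing the first geometric mean by the arithmetic mean gives (3). ∎

For $q=1$ we discretize the relative limit, with $\beta=\omega t_f/N<\pi$, as
$$2g_i\ge\cos(\beta/2)\,(r_i+r_{i+1}).\tag{4}$$
This bounds the turning angle $\theta_i$ on the edge by $\beta$. To second order it reads $\theta_i^2+\log^2(r_{i+1}/r_i)\le\beta^2$.

Each of (1)–(4) is convex in $(r,g)$ and stays true when $g$ increases. We need only these two properties.

**Definition 2.** A *constraint set* is a closed convex set $C\subset(0,\infty)^{N+1}\times\mathbb R^N$ of pairs $(r,g)$, with $r$ bounded, that is preserved by increasing any $g_i$.

The *lift* of a pair $(u,r)$ with $r>0$ and $\|u\|^q\le r$ is
$$U=(u,w)\in\mathbb R^{n_u+1},\qquad w=\sqrt{r^{2/q}-\|u\|^2}.$$

Let $\mathcal K$ be the set of sequences $(u_i,r_i)$ whose lifts satisfy $\big(r,(\gamma(U_i,U_{i+1}))_i\big)\in C$. Let $\mathcal A\subset\mathcal K$ be the subset on which every $w_i=0$.

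Both sets are compact, and $\mathcal A$ consists of the controls that satisfy the original constraints. The set $C$ may include time-varying bounds, throttle-rate limits for $q=1$, and other convex constraints on $r$. Our relaxation is:

**Problem 3.**
$$\min_{(u,r)\in\mathcal K}\ m(x_{N+1})+\sum_if_i(r_i)\qquad\text{s.t. }G(x_{N+1})=0.$$

We call its restriction to $\mathcal A$ the *nonconvex problem*. When $q=2$ and $C$ is given by the vertex bounds, (1) and (2), the nonconvex problem is exactly Problem 2. We call the relaxation *lossless* if the two problems have the same global solutions.

For $b\in\mathbb R^{n_u}$ and $g\in\mathbb R$, let $W(b,g)=\begin{bmatrix}g&b^\top\\b&gI\end{bmatrix}$. This matrix is positive semidefinite exactly when $\|b\|\le g$.

**Lemma 2.** *Let $U,U'$ be the lifts of $(u,r)$ and $(u',r')$. For $q=2$, $\gamma(U,U')$ is the largest $g$ with*
$$\begin{bmatrix}I&u&u'\\u^\top&r&g\\u'^\top&g&r'\end{bmatrix}\succeq0.\tag{5}$$
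*For $q=1$, it is the largest $g$ for which some vector $b$ and skew-symmetric matrix $K$ satisfy*
$$\begin{bmatrix}W(u,r)&W(b,g)+K\\W(b,g)-K&W(u',r')\end{bmatrix}\succeq0.\tag{6}$$
*In both cases $\gamma(U,U')$ is therefore jointly concave in $(u,r,u',r')$.*

*Proof.* See Appendix A.

Since $C$ is preserved by increasing $g$, the set $\mathcal K$ is described by $(r,g)\in C$ and one copy of (5) or (6) per edge. Hence Problem 3 is convex. When $m$, $f_i$ and $C$ are semidefinite representable, it is a semidefinite program whose edge blocks have size $n_u+2$ or $2n_u+2$.

To return from $\mathcal K$ to $\mathcal A$ we use a folding map, as in [10].

**Lemma 3.** *For a unit vector $e\in\mathbb R^{n_u}$, define*
$$F_e(u,w)=u+\Big(\sqrt{(e\cdot u)^2+w^2}-e\cdot u\Big)e.$$
*This map preserves norms and does not decrease inner products. It is therefore 1-Lipschitz, and applying it at every vertex maps $\mathcal K$ into $\mathcal A$ without changing $r$. The displacement $F_e(u,w)-u$ is a nonnegative multiple of $e$, and is nonzero if $w>0$.*

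*Proof.* The map keeps the part of $u$ orthogonal to $e$ and replaces the pair $(e\cdot u,w)$ by its length. Apply the Cauchy–Schwarz inequality to two such pairs. ∎

## III. Lossless Convexification on Any Grid

Let $y_0=\exp(A_ct_f)x_{\rm init}$. Let $\psi$ equal $m$ on $\{G=0\}$ and $+\infty$ elsewhere. Let $V(y)$ and $\hat V(y)$ be the least running costs of reaching $x_{N+1}=y$ within $\mathcal A$ and $\mathcal K$, respectively, with value $+\infty$ at unreachable states. Both are lower semicontinuous with compact domain, and $\hat V$ is convex.

**Definition 3.** The *primer* [14] of $\eta\in\mathbb R^{n_x}$ and its vertex weights are
$$p(t)=B_c^\top\exp\big(A_c^\top(t_f-t)\big)\eta,\qquad p_i=\int_0^{t_f}\varphi_i(t)p(t)\,dt.$$
We call $\eta$ a *multiplier* if $\eta\in\partial\hat V(y^*)$ and $-\eta\in\partial\psi(y^*)$ at an optimal terminal state $y^*$ of the relaxation.

Multipliers do not depend on the choice of $y^*$. One exists under the usual Slater condition that $\{G=0\}$ meet the relative interior of $\operatorname{dom}\hat V$ [15, Thm. 23.8]. Since $\eta\cdot x_{N+1}=\eta\cdot y_0+\sum_ip_i\cdot u_i$, every solution of Problem 3 then maximizes the Lagrangian
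$$\sum_i\big(p_i\cdot u_i-f_i(r_i)\big)\tag{7}$$
over $\mathcal K$.

A *slack run* is a maximal set of consecutive vertices with $w_i>0$. A solution with no slack run lies in $\mathcal A$ and is globally optimal there. The next result describes the only way a slack run can occur.

**Proposition 1.** *Let $p_1,\dots,p_{N+1}$ be arbitrary vectors, and let $(u,r)$ maximize (7) over $\mathcal K$. For every slack run $I$ there are weights $a_i>0$ with $\sum_{i\in I}a_ip_i=0$.*

*Proof.* Suppose not. By Stiemke's theorem of the alternative, some unit vector $e$ has $e\cdot p_i\ge0$ for all $i\in I$, with at least one strict inequality. We keep $r$ fixed. For small $\varepsilon>0$, set
$$\tilde u_i=\begin{cases}(1-\varepsilon)u_i+\varepsilon F_e(U_i),&i\in I,\\u_i,&i\notin I,\end{cases}\qquad \hat u_i=(1-\varepsilon^{3/2})\tilde u_i.$$
We claim that passing from $u$ to $\hat u$ does not decrease $\gamma$ on any edge.

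First take an edge with both ends in $I$ or neither end in $I$. Passing to $\tilde u$ does not decrease $\gamma$, by Lemmas 2 and 3. Next, $(\hat u,r)$ is a convex combination of $(\tilde u,r)$ and $(0,r)$. The lifts of $(0,r)$ are parallel, so they give the largest $\gamma$ possible for these norms. By Lemma 2, passing to $\hat u$ does not decrease $\gamma$ either.

Now take an edge with ends $i\in I$ and $j\notin I$. Then $w_j=0$ and $\|u_j\|>0$. The new lifts satisfy $\hat w_j\ge\|u_j\|\varepsilon^{3/4}$ and $\hat w_i\to w_i>0$. Hence, for some $c>0$ and all small $\varepsilon$,
$$\hat U_i\cdot\hat U_j\ge U_i\cdot U_j-O(\varepsilon)+c\,\varepsilon^{3/4}>U_i\cdot U_j.$$

This proves the claim, so $(\hat u,r)\in\mathcal K$. The value of (7) changes by
$$\varepsilon\sum_{i\in I}p_i\cdot\big(F_e(U_i)-u_i\big)+O(\varepsilon^{3/2}).$$
By Lemma 3 this is positive for small $\varepsilon$, a contradiction. ∎

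We can now state the main losslessness result.

**Theorem 1.** *Take any $N\ge1$ and any constraint set, and let $\eta$ be a multiplier of Problem 3.*

1. *If some vector $e$ satisfies $e\cdot p(t)>0$ on $(0,t_f)$, then Problem 3 is lossless.*
2. *If $(A_c,B_c)$ is controllable, $A_c$ has real eigenvalues, and $\eta\ne0$, then every solution has at most $n_x-1$ slack runs.*

*Proof.* For a slack run $I$, Proposition 1 gives $\int a(t)p(t)\,dt=0$, where $a=\sum_{i\in I}a_i\varphi_i$. The function $a$ is positive on an open interval $J_I\subset(0,t_f)$ and vanishes outside its closure. So every scalar function $e\cdot p$ has a zero in $J_I$.

In part 1 there can thus be no slack run. Every solution lies in $\mathcal A$, and the two solution sets coincide.

In part 2, controllability gives an $e$ with $e\cdot p\not\equiv0$. This function solves a constant-coefficient linear equation of order $n_x$ with real characteristic roots, so it has at most $n_x-1$ zeros. The intervals $J_I$ of distinct runs are disjoint. ∎

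For energy-type costs, part 1 solves Problem 2 by one convex program, with no violated edge and no perturbation of the data.

We next ask whether another convex relaxation could do better. If the target $y$ enters a convex relaxation affinely, its value is a convex minorant of $V$. The largest such minorant is the convex envelope $V^{**}$. Below, a *closed half-space* means a set $\{v:e\cdot v\ge0\}$ with $e\neq0$.

**Theorem 2.** *Fix the system and the grid. The following are equivalent.*

1. *For every $\eta$, the vectors $p_1,\dots,p_{N+1}$ lie in a closed half-space.*
2. *For every constraint set, $\hat V=V^{**}$.*

*Moreover, for every system and every constraint set,*
$$V^{**}\big(y_0+(1-\tfrac1{n_u})(y-y_0)\big)\le\hat V(y)\le V^{**}(y).\tag{8}$$

*Proof.* Assume statement 1 and fix $\eta$. Folding toward the inner normal of the half-space does not decrease (7). So (7) has the same maximum over $\mathcal A$ and $\mathcal K$, which means $V^*(\eta)=\hat V^*(\eta)$. Since $\hat V$ is closed and convex, $\hat V=V^{**}$.

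Conversely, suppose that for some $\eta$ the $p_i$ lie in no closed half-space. They then span $\mathbb R^{n_u}$, and Stiemke's theorem gives $a_i>0$ with $\sum_i a_ip_i=0$. Let $C$ fix the norm at vertex $i$ to be $a_i$ and bound every turning angle by $\varepsilon$. The running cost is then constant. The vectors $P_k=\sum_{i>k}a_ip_i$ also span $\mathbb R^{n_u}$. With $v_i=u_i/a_i$, summation by parts gives
$$\sum_ip_i\cdot u_i=\sum_{k=1}^NP_k\cdot(v_{k+1}-v_k).$$

On $\mathcal A$, the $v_k$ are unit vectors with $\|v_{k+1}-v_k\|\le\varepsilon$ and $v_1\cdot(v_{k+1}-v_k)=O(\varepsilon^2)$. The sum is therefore at most
$$\varepsilon\max_{\|e\|=1}\sum_k\|P_k-(e\cdot P_k)e\|+O(\varepsilon^2).$$
Because the $P_k$ span, this maximum is strictly less than $\sum_k\|P_k\|$.

On $\mathcal K$, take $v_1=0$ and $v_{k+1}-v_k=(1-\varepsilon)\varepsilon P_k/\|P_k\|$, with a zero step if $P_k=0$. Consecutive lifts make angles at most $(1-\varepsilon)\varepsilon+O(\varepsilon^3)\le\varepsilon$, and the sum equals $(1-\varepsilon)\varepsilon\sum_k\|P_k\|$. Thus $\hat V^*(\eta)>V^*(\eta)$ for small $\varepsilon$, and statement 2 fails.

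For (8), take a point of $\mathcal K$ attaining $\hat V(y)$ and fold it in each of the $2n_u$ directions $\pm e_j$ of an orthonormal basis. This gives points of $\mathcal A$ with the same running cost whose average control is $(1-1/n_u)u$. Convexity of $V^{**}$ gives the left inequality. The right one holds because $\hat V$ is a closed convex minorant of $V$. ∎

We treated Problem 2 with $q=2$, which excludes the fuel cost $l(\sigma)=\sigma$. This restriction comes from the problem itself.

Consider a planar double integrator starting at rest at the origin. Let $G$ prescribe the terminal position and velocity of the first axis. Let $m$ be $-\varepsilon$ times the terminal velocity of the second axis. The condition $-\eta\in\partial\psi$ forces the second component of the primer to equal $\varepsilon>0$, so the half-space hypothesis of Theorem 1 holds.

**Proposition 2.** *For this system, the optimal value is a nonconvex function of the prescribed terminal data in each of the following cases.*

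1. *The cost $l$ is $C^2$, the function $r\mapsto l(\sqrt r)$ has negative second derivative at $\rho_{\min}^2$, $\rho_{\min}<\rho_{\max}$, and first $L>0$ and then $\varepsilon>0$ are chosen small. This holds for Problem 1 with $R\equiv L$, and for Problem 2 with $l_i=\tau_il$ and $\delta=Lt_f/N$.*
2. *In Problem 2, $\delta=\infty$, and the grid, the bounds, $\varepsilon$, and linear vertex costs are suitably chosen.*

*Proof.* See Appendix B.

No convex program in which the terminal data enter affinely can reproduce these values. Among $C^2$ costs, convexity of $l(\sqrt r)$ is therefore exactly the condition under which absolute rate limits can be convexified for all norm bounds.

## IV. Lossless Convexification in Continuous Time

The same lift applies to Problem 1.

**Problem 4.** Solve Problem 1 with a control $U=(u,w)\in\mathbb R^{n_u}\times[0,\infty)$. The running cost, norm bounds and rate constraint apply to $U$, while only $u$ enters the dynamics.

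We define $V$, $\hat V$ and multipliers as before. The Lagrangian is now $\int(p\cdot u-f(r))\,dt$, where $r=\|U\|^q$.

**Theorem 3.** *Suppose $H(r)=r^{1-2/q}R(r^{1/q})^2$ is concave. This includes the absolute limit with $q=2$ and the relative limit with $q=1$. Then:*

1. *Problem 4 is convex in $(u,r)$ and has a solution whenever it is feasible.*
2. *If the primer of a multiplier satisfies $e\cdot p(t)>0$ on $(0,t_f)$ for some $e$, then Problem 4 is a lossless relaxation of Problem 1.*
3. *If every primer stays in some closed half-space, then $\hat V=V^{**}$.*

*Proof.* Let $D(a,b)=\|a\|^q+\|b\|^q-2\gamma(a,b)$. Direct calculation gives
$$D=\|a-b\|^2\quad(q=2),\qquad D=\frac{\|a-b\|^2}{\|a\|+\|b\|+2\gamma(a,b)}\quad(q=1).$$
So $D$ is comparable to $\|a-b\|^2$ when both vectors satisfy the norm bounds.

Let $U^1,U^2$ satisfy the norm and rate constraints. Let $U$ be the lift of $\lambda(u^1,r^1)+(1-\lambda)(u^2,r^2)$, where $\lambda\in[0,1]$. By Lemma 2,
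$$D(U(t),U(s))\le\lambda D(U^1(t),U^1(s))+(1-\lambda)D(U^2(t),U^2(s)).$$
Hence $U$ is Lipschitz. Divide by $(t-s)^2$ and let $s\to t$. For almost every $t$ the left side tends to $\frac{q^2}4\|U\|^{q-2}\|\dot U\|^2$, and similarly on the right. Therefore
$$\|U\|^{q-2}\|\dot U\|^2\le\lambda H(r^1)+(1-\lambda)H(r^2)\le H(r).$$
This is the rate constraint for $U$, which proves convexity.

The rate constraint is equivalent to $\|U(t)-U(s)\|\le\int_s^tR(\|U\|)$ for all $s<t$, and this is preserved under uniform limits. By the Arzelà–Ascoli theorem, the controls satisfying the norm and rate constraints form a compact set. This gives existence and shows that $\hat V$ is closed.

By Lemma 3, $F_e(U)$ satisfies the norm and rate constraints of Problem 1 and has the same running cost as $U$. In part 2, folding strictly increases the Lagrangian unless $w\equiv0$. In part 3, folding does not decrease it, so $V^*=\hat V^*$. ∎

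## V. Lossless Convexification for General Systems

The primer of an oscillatory system can wind around the origin and leave every half-space. We now show that the relaxation is still lossless once the grid is fine enough or the actuator is fast enough.

**Assumption 2.** Assume:

1. $(A_c,B_c)$ is controllable and $\rho_{\min}<\rho_{\max}$.
2. Some measurable control with $\operatorname{ess\,sup}\|u\|<\rho_{\max}$ satisfies the terminal constraint.
3. For every multiplier of the classical continuous-time relaxation, the primer has no zero on $[0,t_f]$.

The last condition is generic when $\operatorname{rank}B_c\ge2$. The vectors $\eta$ whose primer has a zero form a one-parameter union of subspaces of codimension at least two, a set of dimension at most $n_x-1$.

For $l(\sigma)=\sigma^2$ and a fixed terminal state, the corresponding targets are negligible too. Each $\eta\ne0$ determines its target as the integral of a globally subanalytic function. Such parametric integrals are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [16], and definable maps do not raise dimension. So, given the first condition, the other two hold for almost every target that is reachable with $\|u\|\le\rho_{\max}$ but not with $\|u\|\le\rho_{\min}$.

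**Theorem 4.** *Let Assumption 2 hold.*

1. *Let $q=2$, let $f$ be $C^1$ with $f'>0$, and take $l_i=\tau_il$ and $\delta=\infty$. For all sufficiently large $N$, Problem 3 is feasible and is a lossless relaxation of Problem 2.*
2. *Let $q=1$, $l(\sigma)=\sigma$ and $R(\sigma)=\omega\sigma$. Suppose no multiplier of the classical relaxation has $\|p\|\equiv1$. For all sufficiently large $\omega$, Problem 4 is feasible and is a lossless relaxation of Problem 1.*

*Proof.* See Appendix C.

Both conclusions are exact at finite $N$ and $\omega$. In part 2, if the classical solution has a throttle switch, then the rate constraint is active for every finite $\omega$.

## VI. Results

We apply the theory to the double integrator, which is the example in [1] and the basic model of powered descent. Constant gravity may be included, since it only shifts $y_0$.

**Corollary 1.** *For the double integrator with $n_u\ge2$, the following hold on every grid for every constraint set, and in continuous time in the setting of Theorem 3.*

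1. *The value $\hat V$ is the convex envelope of $V$.*
2. *The relaxation is lossless if it has a multiplier whose primer does not vanish in $(0,t_f)$.*

*Proof.* The primer is affine, say $p(t)=a+tb$. Choose a unit vector $e\perp b$ with $e\cdot a\ge0$. Then $e\cdot p\ge0$, so Theorems 2 and 3 give part 1.

If $a,b$ are linearly independent, we can arrange $e\cdot a>0$. Otherwise, a primer with no zero in $(0,t_f)$ is a positive multiple of one fixed vector on that interval. Theorems 1 and 3 give part 2. ∎

Part 1 extends to a chain of $k\le n_u$ integrators on each axis: take $e$ orthogonal to the $k-1$ nonconstant coefficients of $p$. For the example in [1], with quadratic cost, $n_u=3$ and $N=16$, the relaxation has sixteen $5\times5$ edge blocks. Checking $r_i=\|u_i\|^2$ in its output certifies global optimality and feasibility at all times.

**Powered descent.** Take $q=1$, the fuel cost, and constraints (3) and (4). The convexified mass-dependent thrust bounds of [2] involve only the magnitudes, so they can be placed in $C$. Add pointing constraints $d\cdot u_i\ge r_i\cos\vartheta$. Assume that some relative interior point of $\mathcal K$ satisfies them and the terminal constraint.

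The pointing multipliers $\mu_i\ge0$ replace $p_i$ in (7) by $p_i+\mu_id$ and add linear terms to $f_i$. On a slack run, Proposition 1 gives $\int a(t)p(t)\,dt=-\mu d$ with $\mu\ge0$. Since $p$ is affine, this integral is a positive multiple of $p(\bar t)$ for some $\bar t\in(0,t_f)$. Hence the rate-limited minimum-fuel problem is solved exactly on any grid, unless the primer at some time vanishes or points directly opposite to $d$.

**An explicit example.** Take Problem 1 in the plane, with $t_f=2$, $\rho_{\min}=\rho_{\max}=L=1$ and no terminal constraint. Put $s=t-1$ and $u=(v,z)$. Choose a linear $m$ with primer $(s,\varepsilon)$, where $0\le\varepsilon\le1/50$. The task is to maximize
$$\int_{-1}^1(sv+\varepsilon z)\,ds.$$

For $s>0$, the controls at times $\pm s$ make an angle $2\alpha\le2s$. Together they contribute at most $2s\sin\alpha+2\varepsilon\cos\alpha$, which increases with $\alpha\in[0,s]$. The same bound holds for lifted controls. So Problems 1 and 4 are both solved by $u=(\sin s,\cos s)$, for which the rate constraint is active at all times.

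For $\varepsilon=1/50$ the optimal value is
$$2(\sin1-\cos1)+2\varepsilon\sin1\approx0.636.$$
The classical relaxation with $\|\dot u\|\le1$ appended admits $u=(s,0)$, of value $2/3$. None of its solutions is therefore feasible for Problem 1, although the primer never vanishes.

For $\varepsilon=0$, the only maximizers in Problem 1 are $(\sin s,\pm\cos s)$. A control reaching the midpoint of their terminal states would be a third maximizer, so that midpoint is unreachable. Every convex relaxation reaches it. The exception in Corollary 1 for a vanishing primer thus cannot be removed.

## VII. Conclusion

Reading the LCvx slack as an extra input makes rate and edge constraints convex. A half-space condition on the primer then plays the role of the classical nonvanishing condition, and gives global optimality on every grid with active rate constraints. For the double integrator the relaxation is the tightest possible. For general systems it is exact on fine grids and for fast actuators under the hypotheses of Theorem 4.

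Some questions remain open. We do not solve the instances whose value lies strictly above the convex envelope. The thresholds in Theorem 4 are not explicit. We also have not compared the running time of the semidefinite program with that of the second-order cone programs used in flight.

## Appendix

### A. Proof of Lemma 2

For $q=2$, a Schur complement reduces (5) to $|g-u\cdot u'|\le ww'$. The largest such $g$ is $U\cdot U'$.

Now let $q=1$. We first show that (6) holds for some $K$ if and only if
$$\|u+2sb+s^2u'\|\le r+2sg+s^2r'\qquad\forall s\in\mathbb R.\tag{9}$$
Condition (9) says that $P(s)=W(u,r)+2sW(b,g)+s^2W(u',r')\succeq0$ for all $s$. It follows from (6) on multiplying by $[I\ \ sI]$ and its transpose.

Conversely, a real symmetric matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ equals $M(s)^\top M(s)$ for a real, possibly rectangular, matrix polynomial $M$ [17]. Comparing degrees gives $M(s)=M_0+sM_1$. The matrix $[M_0\ M_1]^\top[M_0\ M_1]$ then has the form (6).

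It remains to find the largest $g$ in (9). Let $\Pi\subset\mathbb R^{n_u+1}$ be a two-dimensional subspace containing $U$ and $U'$, and let $\theta$ be their angle.

*The value $\gamma(U,U')$ is attained.* Identify $\Pi$ with $\mathbb C$, and choose square roots $\zeta^2=U$ and $\zeta'^2=U'$ at angle $\theta/2$. Then
$$\|U+2s\zeta\zeta'+s^2U'\|=|\zeta+s\zeta'|^2=r+2s\gamma(U,U')+s^2r'.$$
Projecting onto $\mathbb R^{n_u}$ gives (9) with $g=\gamma(U,U')$.

*No larger value is possible.* This step follows the measurement formula for fidelity [13]. There is a unit vector $(e,0)\in\Pi$ such that $U$ and $U'$ lie on the same closed side of the line it spans. If $\Pi\subset\{w=0\}$, take it along $U$. Otherwise take it along $\Pi\cap\{w=0\}$ and use $w,w'\ge0$.

Let $\alpha,\alpha'\in[0,\pi]$ be the angles of $U,U'$ with $(e,0)$, so that $\theta=|\alpha-\alpha'|$. By (9), both quadratics
$$(r\pm e\cdot u)+2s(g\pm e\cdot b)+s^2(r'\pm e\cdot u')$$
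are nonnegative. Hence $g\pm e\cdot b\le\sqrt{(r\pm e\cdot u)(r'\pm e\cdot u')}$. Averaging over the two signs gives
$$g\le\sqrt{rr'}\Big(\cos\tfrac\alpha2\cos\tfrac{\alpha'}2+\sin\tfrac\alpha2\sin\tfrac{\alpha'}2\Big)=\gamma(U,U').$$

Concavity follows because (5) and (6) are linear matrix inequalities in all of their variables. ∎

### B. Proof of Proposition 2

Write $u=(v,z)$. The terminal cost changes each optimal value by at most $\varepsilon\rho_{\max}t_f$. It therefore suffices to find a strict failure of convexity at $\varepsilon=0$.

*Case 1.* For $a\in[0,\rho_{\min}]$, prescribe the terminal data produced by $v(t)=a+Lt$. These data are affine in $a$, and they determine
$$\int_0^{t_f}\big(t-\tfrac{t_f}2\big)v\,dt=\frac12\int_0^{t_f}t(t_f-t)\,\dot v\,dt.$$
Since $\dot v\le L$, every feasible control has $\dot v\equiv L$. Thus $v=a+Lt$ and $z$ is constant.

The cheapest choice is $z^2=\rho_{\min}^2-a^2$, which is feasible when $Lt_f\le\rho_{\max}-\rho_{\min}$. With $f(r)=l(\sqrt r)$, the optimal value is
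$$\int_0^{t_f}f\big(\rho_{\min}^2+2aLt+L^2t^2\big)\,dt,$$
or the corresponding trapezoidal sum on a grid. For small $L$ this is strictly concave in $a$.

*Case 2.* Take $N=1$, $\rho_{\min}=1$, $\rho_{\max}=7$, $l_1(\sigma)=\kappa\sigma$ and $l_2(\sigma)=\sigma$. The terminal data are an invertible linear function of $(v_1,v_2)$.

By compactness, as $\kappa\to\infty$, the optimal value minus $\kappa$ tends to the least feasible $\|u_2\|$ subject to $\|u_1\|=1$. For such $u_1$, condition (1) reads $u_1\cdot u_2\ge1$. The limiting values at $(v_1,v_2)=(-1,-1)$ and $(0,6)$ are $1$ and $\sqrt{37}$. At their midpoint $(-\tfrac12,\tfrac52)$ the limiting value is $\sqrt{13}$. Since $2\sqrt{13}>1+\sqrt{37}$, convexity fails for large $\kappa$. ∎

### C. Proof of Theorem 4

Let $k$ stand for $N$ in part 1 and for $\omega$ in part 2. Let $\hat V_k$ be the relaxed value function, and let $\hat V_\infty$ be that of the classical relaxation. We call $\{U:\rho_{\min}\le\|U\|\le\rho_{\max},\ w\ge0\}$ the *half-shell*. The letters $c,M$ denote positive constants independent of $k$.

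**Step 1: convergence of multipliers.** We have
$$\hat V_\infty^*(\eta)=\eta\cdot y_0+\int_0^{t_f}\max_{\rho_{\min}\le\sigma\le\rho_{\max}}\big(\sigma\|p(t)\|-l(\sigma)\big)\,dt.$$
Dropping the edge or rate constraints shows that $\limsup\hat V_k^*(\eta)\le\hat V_\infty^*(\eta)$. On grids, this uses convergence of Riemann sums.

Lipschitz paths in the half-shell that satisfy the norm bounds strictly are $L^1$-dense among measurable maps into it. To see this, approximate by a step function and join successive values by short transitions. For large $k$, each such path, or its sequence of samples, satisfies the control constraints. Thus $\hat V_k^*\to\hat V_\infty^*$ pointwise. These are finite convex functions, so the convergence is locally uniform.

Put $\Theta_k(\eta)=\hat V_k^*(\eta)+\psi^*(-\eta)$. Since $\hat V_k^*$ is finite everywhere, Fenchel duality [15, Thm. 31.1] shows that the relaxed optimal value is $-\inf\Theta_k$. The multipliers are the minimizers of $\Theta_k$.

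By the first two conditions of Assumption 2, some $y$ with $G(y)=0$ is interior to $\operatorname{dom}\hat V_\infty$. Hence $\Theta_\infty(\eta)\ge c\|\eta\|-M$, and its minimizers form a nonempty compact convex set $\mathcal M$.

Fix $\eta_0\in\mathcal M$ and $\epsilon>0$. On the compact set at distance $\epsilon$ from $\mathcal M$, the lower semicontinuous function $\Theta_\infty$ exceeds $\Theta_\infty(\eta_0)$ by a fixed margin. So $\Theta_k>\Theta_k(\eta_0)$ there for large $k$. By convexity, $\Theta_k$ has minimizers, all within distance $\epsilon$ of $\mathcal M$. In particular, the relaxation is feasible.

By compactness of $\mathcal M$, it now suffices to prove the following. For all $\eta$ near a given $\eta_0\in\mathcal M$ and all large $k$, every maximizer of the Lagrangian has $w\equiv0$. In such a neighborhood $\|p\|\ge c$ and $\|p\|+\|\dot p\|\le M$, and all estimates below are uniform in $\eta$.

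**Step 2: fine grids.** Let $h=t_f/N$, $\bar p_i=p_i/\tau_i=p(t_i)+O(h)$, and
$$\Lambda_i(U)=l(\|U\|)-\bar p_i\cdot u.$$
By Lemma 1 in dimension $n_u+1$, a maximizer $(U_i)$ minimizes $\sum_i\tau_i\Lambda_i(U_i)$ among sequences whose interpolant stays in the half-shell.

Since $l'(\sigma)=2\sigma f'(\sigma^2)$, the function $l$ is strongly convex on $[\rho_{\min},\rho_{\max}]$. So $\Lambda_i$ has a unique minimizer $\bar U_i=(\bar\sigma_i\bar p_i/\|\bar p_i\|,0)$ on the half-shell, with
$$\Lambda_i(U)-\Lambda_i(\bar U_i)\ge c\|U-\bar U_i\|^2,\qquad\|\bar U_{i+1}-\bar U_i\|=O(h).$$

Raise the norm of each $\bar U_i$ to at least $\rho_{\min}+Mh^2$. Consecutive angles are $O(h)$, so projecting each edge onto its angle bisector shows that the resulting sequence is feasible for suitable $M$. Comparison with this sequence gives
$$\sum_i\tau_i\|U_i-\bar U_i\|^2=O(h^2).$$
Since $\tau_i\ge h/2$, we obtain
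$$w_i=O(\sqrt h),\qquad\|u_{i+1}-u_i\|=O(\sqrt h),\qquad\bar p_i\cdot u_i\ge c\|u_i\|.$$

Let $\kappa_i=\min_{|j-i|\le1}u_i\cdot u_j$, so that $(1-O(\sqrt h))\|u_i\|^2\le\kappa_i\le\|u_i\|^2$. Define
$$u_i'=\Big(1+\frac{w_i^2}{2\kappa_i}\Big)u_i,$$
truncated radially at $\rho_{\max}$ if necessary. Then
$$r_i\le\|u_i'\|^2\le r_i+O(\sqrt h)\,w_i^2.\tag{10}$$

The control $u'$ satisfies the edge constraints. An edge with a truncated end has length $O(\sqrt h)$ and touches the outer sphere, so it misses the inner ball. On any other edge, $u(t)\cdot u_j\ge\kappa_j$ for both ends $j$, and hence
$$\|u'(t)\|^2\ge\|u(t)\|^2+\sum_j\varphi_j(t)w_j^2\ge\|U(t)\|^2\ge\rho_{\min}^2.$$

By (10), $\|u_i'\|-\|u_i\|\ge w_i^2/(2\rho_{\max})$, and therefore
$$\Lambda_i(u_i',0)-\Lambda_i(U_i)\le\big(O(\sqrt h)-c\big)w_i^2.$$
For small $h$, optimality forces every $w_i=0$. This proves part 1.

**Step 3: fast actuators.** For $\eta_0$, analyticity shows that $\|p\|=1$ at only finitely many times. Choose $0<s_1<\dots<s_J<t_f$ and $\lambda>0$ with two properties:

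- On each interval $[s_j-\lambda,s_j+\lambda]\subset[0,t_f]$, we have $\|p\|\neq1$.
- On each closed interval into which the $s_j$ cut $[0,t_f]$, the primer stays in an open half-space.

Both properties persist for nearby $\eta$.

Let $U$ be a maximizer, so that it minimizes $\int(\|U\|-p\cdot u)\,dt$. Fix $s=s_j$. On $[s-\lambda,s+\lambda]$ the pointwise minimizer is $\bar U=\bar\rho\hat p$, where $\hat p=(p/\|p\|,0)$. Here $\bar\rho=\rho_{\max}$ if $\|p\|>1$, and $\bar\rho=\rho_{\min}$ otherwise. We show that $U(s)=\bar U(s)$, using an energy argument of the type in [18].

Let $\sigma=\|U\|$, and let $\phi$ be the angle between $U$ and $\hat p$. The excess of the integrand over its pointwise minimum is
$$E(t)=\big|1-\|p\|\big|\,|\sigma-\bar\rho|+\sigma\|p\|(1-\cos\phi).$$
This is comparable to $|\sigma-\bar\rho|+\phi^2$.

Choose rotations $Q(t)$ of $\mathbb R^{n_u+1}$ with $Q(t)\hat p(s)=\hat p(t)$ and $\|\dot Q\|\le M$. In this rotating frame, start from $U(a)$ and move $(\log\sigma,\phi)$ along a straight line to $(\log\bar\rho,0)$ at speed $\omega/2$, turning along a great circle. For $\omega\ge2M$, this path satisfies the rate constraint. It reaches $\bar U$ within time $M\sqrt{E(a)}/\omega$, with excess at most $ME(a)$ on the way. Replacing $w$ by $|w|$ keeps it in the half-shell. The same construction works backward in time.

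For $\xi\in[\lambda/2,\lambda]$ and large $\omega$, replace $U$ on $[s-\xi,s+\xi]$ by two such transitions joined by $\bar U$. Write $S(\xi)=\int_{s-\xi}^{s+\xi}E\,dt$. Optimality gives
$$S(\xi)\le\frac M\omega\Big(E(s-\xi)^{3/2}+E(s+\xi)^{3/2}\Big)\le\frac M\omega S'(\xi)^{3/2}.$$
If $S(\lambda/2)>0$, then $(S^{1/3})'\ge c\,\omega^{2/3}$ on $[\lambda/2,\lambda]$. For large $\omega$ this contradicts the uniform bound on $S(\lambda)$. So $E$ vanishes near $s$, and $U(s)=\bar U(s)$.

Finally, take one of the intervals cut out by the $s_j$, and a unit vector $e$ with $e\cdot p>0$ on it. The fold $F_e$ fixes $U(s_j)=\bar\rho\hat p(s_j)$ at each endpoint of the form $s_j$. Folding $U$ on this interval alone therefore gives a continuous control that satisfies the norm and rate constraints. By Lemma 3, it is strictly better unless $w=0$ on the interval. Hence $w\equiv0$, which proves part 2. ∎
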